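# Linear programming problems with sparse solutions: a number of linear systems polylogarithmic in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programming problems in standard form, with $n$ variables and an arbitrary constraint matrix $A$, that have an optimal solution with at most $k$ nonzero components. We describe a randomized primal-only algorithm which, given $k$, an interior point near the analytic center and a bound $\Gamma$ on its gap, finds with high probability a feasible point with gap at most $\varepsilon$. In exact arithmetic it solves $O(k^5\ell^6\ln(\Gamma/\varepsilon))$ linear systems, where $\ell=O(\ln n+\ln\ln(\Gamma/\varepsilon))$. Each system has one right hand side and a matrix $AD^2A^T$ with $D$ diagonal, as in a Newton centering step, and the remaining work is $O(n^2)$ operations per system. Nothing is assumed about the dual solutions. A similar bound holds for $\ell_1$ minimization, with no starting point and no incoherence condition.

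## 1 Introduction

The cost of an interior point method is usually measured by the number of linear systems that it solves. Short step path following needs $O(\sqrt n)$ systems to halve the gap (Renegar [22], Gonzaga [11]). Lee and Sidford [17] replaced $n$ by the rank of $A$, up to logarithmic factors. Smaller exponents, down to $1/3$, are known for unit capacity flows [21, 14] and for quadratic problems with M-matrices (Vladu [24]).

Gonzaga and Cardia [12] showed that the length of a short step is governed by the proximity $\delta$ to the analytic center: the penalty parameter can be multiplied by $1+\nu/\delta$ instead of $1+\nu/\sqrt n$. This points to sparse solutions. On the central path the primal and dual proximities satisfy $\delta(x)^2+\delta(s)^2=n$. If the primal solution is unique and has $k$ positive components, the limiting behavior of the path [2] gives $\delta(s)^2\to k$. So the final short steps on the dual problem have a length that does not depend on $n$. The time needed to reach this stage depends on the data.

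We ask whether a sparse solution allows a rate nearly independent of $n$ from the first iteration on, for every matrix $A$. We prove that it does. Suppose that we start near the analytic center and that some optimal solution has at most $k$ nonzero components, slack variables included. Then a randomized algorithm halves a bound on the gap with $O(k^5\ell^6)$ linear systems, where $\ell$ is logarithmic in $n$ and in the number of digits required (Theorem 5.3).

Sparsity has been exploited mainly in $\ell_1$ minimization. Reweighted least squares converges linearly if $A$ has a null space property, locally by Daubechies et al. [9] and globally, at a rate depending on $n$, by Kümmerle, Mayrink Verdun and Stöger [16]. For arbitrary matrices, Ene and Vladu [10] need about $n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$ systems. Enumerating the supports takes about $n^k$ operations. We know of no earlier high accuracy method which assumes only a sparse primal solution, does work polynomial in $n$ and $k$, and solves a number of systems growing more slowly than every power of the dimension.

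The result has limits. It improves on [17] only when $k^{10}$ is smaller than the rank by logarithmic factors. Each system is accompanied by $O(n^2)$ other operations, and we do not improve the total operation count for dense problems [8]. The point produced need not be sparse, and no dual solution is found.

The algorithm does not follow the central path. It keeps one property of central points: each component is not much smaller than the corresponding component of a solution. It restores this property by rescaling, based on the following observation. If a positive combination of $k$ unit vectors vanishes, then two of them have inner product at most $-1/k$, and such a pair remains visible after a random projection to dimension $O(k^2\ln n)$. We cannot tell which obtuse pairs belong to the solution, so we use a maximal matching of all of them at once.

Several ingredients come from earlier work. Alternating projections with diagonal rescalings is Chubanov's scheme [7], and Hoberg and Rothvoss [13] rescale in many directions at once. Products of pairs of inequalities were used by Burrell and Todd [6] and by Lovász and Schrijver [20]. Our potential function is of the kind used in spectral sparsification [5, 18]. Driving a matrix potential by random projections and matchings goes back to Khandekar, Rao and Vazirani [15] and Arora and Kale [4].

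We proceed in three steps:

- Construct a scaling that is large on the support of every sparse non negative vector of a subspace (Section 3).
- Use it to compute one vector of the subspace that dominates all these vectors, up to a polynomial factor (Section 4).
- Apply this to level sets of the cost (Section 5).

We write $e$ for the vector of ones. For vectors $x,d,\theta$, the capitals $X,D,\Theta$ are the corresponding diagonal matrices. Quotients, inequalities and positive parts $x_+$ of vectors are taken componentwise. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The orthogonal projection onto the null space $\mathcal N(A)$ is $P_A$. A vector is *$k$-sparse* if it has at most $k$ nonzero components. All arithmetic is exact.

## 2 Definitions and known properties

We consider the problem

$$
(P)\qquad \text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0,
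$$

where $A\in\mathbb R^{m\times n}$ has full row rank and the optimal value $v^*$ is finite. An *interior point* is a feasible point $x>0$.

**Projections.** A *projection* is the computation of

$$
P_{AD}v=v-DA^T(AD^2A^T)^{-1}ADv
$$

for one scaling $d>0$ and one vector $v$. It takes one linear system, as does a primal Newton centering step.

**The hypothesis.** We are given an interior point $x^0$, an integer $k\in[1,n]$, and numbers $\rho\ge1$, $\Gamma\ge c^Tx^0-v^*$ and $\varepsilon\in(0,\Gamma/2]$. We assume:

> (S) There is a $k$-sparse feasible point $z$ with $z\le\rho x^0$ and $c^Tz\le v^*+\varepsilon/32$.

The point $z$ is unknown. Near the analytic center, suitable values of $\rho$ and $\Gamma$ are given by the following standard lemma, which uses the proximity $\delta(x)=\|P_{AX}e\|$ of [12].

**Lemma 2.1** *Let $x$ be an interior point with $\delta(x)\le1/2$, and let $r=\|P_{AX}Xc\|$. Then every feasible $z$ satisfies $z\le 2nx$, and $r\le c^Tx-v^*\le3nr$.*

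*Proof.* Let $y=z/x$ and $g=e-P_{AX}e$. Then $g\ge e/2$, and $g$ is orthogonal to $y-e\in\mathcal N(AX)$. Hence $\|y\|_1/2\le g^Ty=g^Te\le n$. It follows that $c^T(x-z)=(P_{AX}Xc)^T(e-y)\le3nr$. If $r>0$, the point $x-XP_{AX}Xc/r$ is feasible and has cost $c^Tx-r$. □

**Known results.** Besides elementary linear algebra, we use three facts.

(F1) *The Lieb–Thirring inequality* [19]. If $M_1,M_2$ are positive semidefinite and $q$ is a positive integer, then $\operatorname{tr}\big((M_1M_2)^q\big)\le\operatorname{tr}(M_1^qM_2^q)$.

(F2) *Chebyshev iteration* [23]. For $0<a<a'$ and $\xi\in(0,1)$ there is an explicit polynomial $\chi$ of degree $O(\sqrt{a'/a}\,\ln(2/\xi))$ such that $|\lambda\chi(\lambda)-1|\le\xi$ on $[a,a']$.

(F3) *Random projections* [1]. Let $G\in\mathbb R^{n\times J}$ have independent uniform $\pm1$ entries. For fixed $v\in\mathbb R^n$ and $\gamma\in(0,1/2]$, the inequality $\big|\,\|G^Tv\|^2/J-\|v\|^2\big|\le\gamma\|v\|^2$ fails with probability at most $2\exp(-J\gamma^2/8)$.

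## 3 Scaling a subspace

In this section and the next, the data are a subspace $W\subset\mathbb R^n$, a vector of bounds $w\ge e$, an integer $k\in[1,n]$ and an integer $\ell\ge\max\{1,\ln(n\|w\|_\infty)\}$. A *target* is a $k$-sparse vector $z\in W$ with $0\le z\le w$. We set

$$
q=30\ell+1,\qquad T=2^{16}k^2q\ell,\qquad R=2^{12}k^2\ell,\qquad Y=\sqrt{20knT}. \tag{1}
$$

The number $q$ is odd. Since $k\le n\le\exp(\ell)$, we have $2^q\ge\max\{4T,2n\}$.

Let $V=W^\perp$. Given a scaling $d>0$, let $P$ be the orthogonal projection onto $D^{-1}W$, so that $\tilde P=I-P$ projects onto $DV$. In these two sections a *projection* is a product $Pv$.

**Admissible pairs.** Consider pairs $(d,N)$, where $e\le d\le w$ and $N$ is a symmetric matrix with non negative entries. Such a pair is *admissible* if

$$
s^T(I-N)s\ \ge\ \tfrac12\|Ds\|^2\qquad\text{for all } s\in V. \tag{2}
$$

The pair $(e,0)$ is admissible. For non negative $s\in V$, (2) gives $\|Ds\|^2\le2\|s\|^2$. So $N$ certifies that these vectors are small wherever $d$ is large. We want an admissible pair with $z\le Yd$ for every target $z$.

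Let the columns of $B$ be a basis of $V$. When $I-N$ is positive definite on $V$, define

$$
H=D^{-1}(I-N)D^{-1},\qquad K=DB\,\big(B^T(I-N)B\big)^{-1}B^TD,
$$

with $K=0$ if $V=\{0\}$. The matrix $K$ vanishes on $D^{-1}W$, and on $DV$ it is the inverse of $\tilde PH\tilde P$. Its nonzero eigenvalues are the Courant–Fischer values of the quotient $\|Ds\|^2/s^T(I-N)s$ on $V$. In particular, (2) is equivalent to $K\preceq2I$.

**The potential.** We control $K$ through $\operatorname{tr}K^q$. Given a symmetric matrix $F$ with non negative entries and a vector $\theta\ge0$, we update the pair by

$$
N^+=N+\frac1q\,DFD,\qquad d_i^+=\min\Big\{w_i,\ d_i\sqrt{1+\theta_i/(2q)}\Big\}. \tag{3}
$$

**Lemma 3.1** *Let $(d,N)$ be admissible, and assume that $E=F+\Theta$ satisfies $\|E\|\le1/8$. Then $I-N^+$ is positive definite on $V$, and*

$$
\operatorname{tr}(K^+)^q\ \le\ \operatorname{tr}K^q+\operatorname{tr}\big(K^{q+1}(E+4E^2)\big)+n2^{-q}.
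$$

*Proof.* We first keep $d$ fixed and replace $N$ by $N'=N+DED/q$. Let $C=DB\big(B^T(I-N)B\big)^{-1/2}$ and $Z=C^TEC$. Then $K=CC^T\preceq2I$, and so $\|Z\|\le1/4$. The matrix $B^T(I-N')B$ is congruent to $I-Z/q$, hence positive definite. The matrix associated with $(d,N')$ is

$$
K'=C(I-Z/q)^{-1}C^T.
$$

For $|t|\le1/4$, Bernoulli's inequality gives $(1-t/q)^{-q}\le(1-t)^{-1}\le1+t+2t^2$. Also $Z^2=C^TEKEC\preceq2C^TE^2C$. Using (F1) and $C(C^TC)^qC^T=K^{q+1}$, we get

$$
\operatorname{tr}(K')^q\le\operatorname{tr}\big((C^TC)^q(I+Z+2Z^2)\big)\le\operatorname{tr}K^q+\operatorname{tr}\big(K^{q+1}(E+4E^2)\big).
$$

Now we compare $K^+$ with $K'$. For $0\ne s\in V$ let

$$
g=\|Ds\|^2,\qquad a=\frac1{2q}\,s^TD\Theta Ds,\qquad h=s^T(I-N^+)s.
$$

Then $h-2a=s^T(I-N')s>0$, so $h>0$. Moreover $\|D^+s\|^2\le g+a$. If $2(g+a)\ge h$, then

$$
(g+a)(h-2a)=gh+a\big(h-2(g+a)\big)\le gh.
$$

So in every case $(g+a)/h\le\max\{g/(h-2a),\,1/2\}$. By the Courant–Fischer theorem, the ordered eigenvalues satisfy $\lambda_i(K^+)\le\max\{\lambda_i(K'),1/2\}$. Hence $\operatorname{tr}(K^+)^q\le\operatorname{tr}(K')^q+n2^{-q}$. □

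**Obtuse pairs.** By this lemma, entries of $F$ placed where $K^{q+1}$ is negative can pay for an increase of $d$. The next algorithm chooses $F$ and $\theta$ from an estimate $\hat\Sigma$ of $K^{q+1}$, by means of a greedy fractional matching $f$.

**Algorithm 3.2** *Pairing. Given a positive semidefinite matrix $\hat\Sigma$ and the set $U=\{i;\ d_i<w_i\}$.*

1. Set $\sigma_i=\hat\Sigma_{ii}^{1/2}$, $\ U_0=\{i\in U;\ \sigma_i^2\le1/T\}$ and $U_1=U\setminus U_0$.
2. For distinct $i,j\in U_1$ set $\kappa_{ij}=-\hat\Sigma_{ij}/(\sigma_i\sigma_j)$. Call $\{i,j\}$ an *edge* if $\kappa_{ij}\ge1/(4k)$.
3. Start with $f=0$ and scan the edges in order of decreasing $\kappa_{ij}$. Give $f_{ij}=f_{ji}$ the largest value that keeps $\sum_lf_{il}\le\sigma_i^2$ and $\sum_lf_{jl}\le\sigma_j^2$.
4. Set $\pi_i=\big(\sum_j\kappa_{ij}^2f_{ij}\big)^{1/2}/\sigma_i$ on $U_1$, $\ \pi_i=1$ on $U_0$, and $\pi_i=0$ outside $U$.
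5. Return $\theta_i=\pi_i^2/128$ and the matrix $F$ with $F_{ij}=\kappa_{ij}f_{ij}/(32\sigma_i\sigma_j)$ on the edges and zeros elsewhere.

Since $\kappa_{ij}\le1$, we have $\pi_i\le1$. After an edge $\{i,j\}$ is scanned, the capacity of one of its ends is filled by edges whose values are at least $\kappa_{ij}$. Thus $\kappa_{ij}\le\max\{\pi_i,\pi_j\}$ on every edge, and

$$
\kappa_{ij}\le\frac1{4k}+\pi_i+\pi_j\qquad\text{for all distinct } i,j\in U_1. \tag{4}
$$

The next lemma shows that the step costs almost nothing in potential, and that it makes progress on the support of every sparse vector. The amount of progress does not depend on $n$.

**Lemma 3.3** *Let $\Sigma$ be positive semidefinite, with $\operatorname{tr}\Sigma\le5n$ and*

$$
|\hat\Sigma_{ij}-\Sigma_{ij}|\le\frac{\sigma_i\sigma_j}{16k}\qquad\text{for all } i,j. \tag{5}
$$

*Let $F,\theta$ be given by Algorithm 3.2, and let $E=F+\Theta$. Then*

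i) *$\|F\|\le1/32$ and $\|E\|\le1/8$.*

ii) *$\operatorname{tr}\big(\Sigma(E+4E^2)\big)\le n/(100T)$.*

iii) *Let $y\ge0$ be $k$-sparse with support $S$. Assume that $\Sigma y=0$, that $y_i\le1$ for $i\notin U$, and that $\|y\|_\infty\ge Y$. Then $\sum_{i\in S}\theta_i\ge2^{-12}/k$.*

*Proof.* Double sums run over ordered pairs.

i) For $x\in\mathbb R^n$,

$$
32\,|x^TFx|\le\sum_{i,j\in U_1}f_{ij}\frac{|x_i|}{\sigma_i}\frac{|x_j|}{\sigma_j}\le\sum_{i\in U_1}\frac{x_i^2}{\sigma_i^2}\sum_jf_{ij}\le\|x\|^2.
$$

The bound on $E$ follows because $\theta_i\le1/128$.

ii) Let $Q=\sum_{i\in U_1}\sigma_i^2\pi_i^2=\sum_{i,j}\kappa_{ij}^2f_{ij}$. On an edge, (5) gives $\Sigma_{ij}\le-\frac34\kappa_{ij}\sigma_i\sigma_j$. Hence

$$
\operatorname{tr}(\Sigma F)\le-3\cdot\frac Q{128}.
$$

Write $\Sigma_{ij}=v_i^Tv_j$. By (5), $\|v_j\|^2\le\frac{17}{16}\sigma_j^2$. By the Cauchy–Schwarz inequality and $\sum_jf_{ij}\le\sigma_i^2$, we have $\sum_jF_{ij}\sigma_j\le\sigma_i\pi_i/32$ for $i\in U_1$. Therefore

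$$
8\operatorname{tr}(\Sigma F^2)=8\sum_{i\in U_1}\Big\|\sum_jF_{ij}v_j\Big\|^2\le\frac{17}{16}\cdot\frac Q{128}.
$$

Since $\theta_i+8\theta_i^2\le\frac{17}{16}\theta_i$, and $\sigma_i^2\le1/T$ on $U_0$,

$$
\operatorname{tr}\big(\Sigma(\Theta+8\Theta^2)\big)\le\Big(\frac{17}{16}\Big)^2\,\frac{Q+n/T}{128}.
$$

We add the three inequalities and use $E^2\preceq2F^2+2\Theta^2$. The coefficient of $Q$ is negative, and the remaining term is at most $n/(100T)$.

iii) If $S$ meets $U_0$, the sum is at least $1/128$. Assume then that $S'=S\cap U$ is contained in $U_1$. Write $y=y'+y''$, where $y'$ is supported on $S'$ and $y''$ on $S\setminus U$. Since $\Sigma y'=-\Sigma y''$ and $\|y''\|^2\le k$,

$$
y'^T\Sigma y'=y''^T\Sigma y''\le5kn.
$$

Let $\xi_i=\sigma_iy'_i$. As $Y>1$, the largest component of $y$ has its index in $S'$, and so $\|\xi\|^2\ge Y^2/T=20kn$. Thus $y'^T\Sigma y'\le\|\xi\|^2/4$.

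On the other hand, (4), (5) and $\|\xi\|_1\le\sqrt k\,\|\xi\|$ give

$$
y'^T\Sigma y'\ \ge\ \|\xi\|^2-\Big(\frac1{4k}+\frac1{16k}\Big)\|\xi\|_1^2-2\|\xi\|_1\,\xi^T\pi\ \ge\ \Big(\frac{11}{16}-2\sqrt k\,\|\pi_{S'}\|\Big)\|\xi\|^2.
$$

Comparing the two bounds, $\|\pi_{S'}\|^2\ge49/(1024k)\ge1/(32k)$. Division by 128 gives the result. □

**The scaling algorithm.** It remains to estimate $K^{q+1}$ with few projections. Let $\chi$ be the polynomial of (F2) for the interval $[1/2,R]$ and the error $1/(16(q+1)T)$. Its degree is $O(k\ell^{3/2})$. Let

$$
J=\big\lceil2^{13}k^2\big(\ell+\ln(4n^2T)\big)\big\rceil=O(k^2\ell).
$$

**Algorithm 3.4** *Scaling. Given $W$, $w$, $k$, $\ell$.*

$d:=e$, $\ N:=0$.

REPEAT $T$ times

1. Draw a new matrix $G\in\mathbb R^{n\times J}$ of independent random signs.
2. Compute $\tilde G=\tilde K^{(q+1)/2}G$ column by column, where $\tilde K=\chi(\tilde PH\tilde P)\tilde P$.
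3. Apply Algorithm 3.2 to $\hat\Sigma=\tilde G\tilde G^T/J$.
4. Update $(d,N)$ by (3).

**Lemma 3.5** *Algorithm 3.4 uses $O(k^5\ell^6)$ projections, with $O(k^2\ell^2)$ different scalings, and $O(k^5\ell^6n^2)$ other operations. With probability at least $1-\exp(-\ell)$, its final pair is admissible, $\|H\|\le R$, and $z\le Yd$ for every target $z$.*

*Proof.* A product of $\tilde PH\tilde P$ with a vector takes two projections and $O(n^2)$ operations. An iteration needs $O(Jqk\ell^{3/2})=O(k^3\ell^{7/2})$ such products. Step 3 takes $O(n^2(J+\ln n))$ operations. Multiplying by $T=O(k^2\ell^2)$ gives the counts.

In each iteration let $\Sigma=\tilde K^{q+1}$. This is the Gram matrix of the rows $v_i$ of $\tilde K^{(q+1)/2}$, which are fixed before $G$ is drawn. Apply (F3) with $\gamma=1/(32k)$ to the at most $2n^2$ vectors $v_i/\|v_i\|\pm v_j/\|v_j\|$ formed from nonzero rows. By polarization, with conditional probability at least $1-\exp(-\ell)/T$,

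$$
|\hat\Sigma_{ij}-\Sigma_{ij}|\le\gamma\|v_i\|\,\|v_j\|\qquad\text{for all } i,j.
$$

This implies $\|v_i\|^2\le2\sigma_i^2$, and then (5). So with probability at least $1-\exp(-\ell)$, (5) holds in every iteration. We assume this from now on.

We show by induction that after $t\le T$ iterations the pair is admissible and

$$
\operatorname{tr}K^q\le n+\frac{tn}T,\qquad\|D^{-1}ND^{-1}\|\le\frac t{32q}. \tag{6}
$$

The second inequality implies $\|H\|\le1+2^{11}k^2\ell\le R$. For $t=0$ we have $K=\tilde P$, and the statement is true.

Assume it for some $t<T$. Then the eigenvalues of $\tilde PH\tilde P$ on $DV$ lie in $[1/2,R]$. By the choice of $\chi$, the matrices $\Sigma$ and $K^{q+1}$ have the same eigenvectors, and their eigenvalues agree within a relative error $1/(8T)$. Since $\operatorname{tr}K^{q+1}\le2\operatorname{tr}K^q\le4n$, their difference has trace norm at most $n/(2T)$, and $\operatorname{tr}\Sigma\le5n$. Hence Lemma 3.3 applies, and $\|E+4E^2\|\le1$. By Lemma 3.1,

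$$
\operatorname{tr}(K^+)^q-\operatorname{tr}K^q\le\frac n{100T}+\frac n{2T}+\frac n{4T}\le\frac nT.
$$

In particular $\operatorname{tr}(K^+)^q\le2n\le2^q$, so the new pair is admissible. The second inequality in (6) is preserved because $d^+\ge d$ and $\|F\|\le1/32$. This ends the induction.

Finally, let $z$ be a target with support $S$, and suppose that $z\le Yd$ fails at the end. Since $d$ never decreases, $y=z/d$ satisfies $\|y\|_\infty\ge Y$ in every iteration. We have $\Sigma y=0$ because $y\in D^{-1}W$, and $y_i\le1$ outside $U$ because $z\le w$. By Lemma 3.3(iii), the sum of the $\theta_i$ over all iterations and all $i\in S$ is at least $2^{-12}T/k=16kq\ell$.

Now fix an index $i$. As long as $d_i$ stays below $w_i$, each iteration multiplies $d_i^2$ by at least $\exp(\theta_i/(4q))$. The iteration that reaches $w_i$ has $\theta_i\le1$, and afterwards $\theta_i=0$. So the sum of $\theta_i$ over all iterations is at most $8q\ln w_i+1\le9q\ell$. The total over $S$ is then at most $9kq\ell$, a contradiction. □

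## 4 Dominating the sparse vectors

Inequality (2) concerns $W^\perp$. We now use it to produce a vector of $W$. In the new scaling, a relaxation method in the style of Agmon [3] converges at a rate that depends only on $R$. The reason is the following lemma.

**Lemma 4.1** *Let $(d,N)$ be admissible with $\|H\|\le R$, and let $M=(P+D^{-2})/2$. Then $0\preceq M\preceq I$ and*

$$
s^TMs\ge\frac{\|s\|^2}{48R^2}\qquad\text{for all } s\ge0.
$$

*Proof.* The first statement holds because $d\ge e$. Let $s\ge0$, $a=\|\tilde Ps\|$ and $a'=\|Ps\|$. Since $N$ has non negative entries, $s^TD^{-2}s\ge s^THs$. By (2), the quadratic form of $H$ is at least $\frac12\|\cdot\|^2$ on $DV$. Hence

$$
s^TD^{-2}s\ \ge\ \tfrac12a^2-2Raa'-Ra'^2\ \ge\ \tfrac14a^2-(4R^2+R)a'^2\ \ge\ \tfrac14\|s\|^2-6R^2\,s^TPs.
$$

Therefore $\|s\|^2\le24R^2\,s^T(P+D^{-2})s$. □

**Algorithm 4.2** *Domination. Given $W$, $w$, $k$, $\ell$.*

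Compute $d$ by Algorithm 3.4. Set $M:=(P+D^{-2})/2$ and $g:=0$.

REPEAT $\lceil96R^2\ln(2\sqrt n)\rceil$ times

$\qquad g:=g+(e-Mg)_+$.

Return $u=DPg/\beta$, where $\beta=96R^2\sqrt n$.

**Theorem 4.3** *Let $\Lambda=2^{44}n^7\ell^3$. Algorithm 4.2 returns a vector $u\in W$ within the operation counts of Lemma 3.5. With probability at least $1-\exp(-\ell)$,*

$$
-e<u\le w\qquad\text{and}\qquad u+e\ge z/\Lambda\quad\text{for every target } z.
$$

*Proof.* The vector $u$ is in $W$ by construction, and the loop adds $O(k^4\ell^3)$ projections. Assume the conclusions of Lemma 3.5.

Let $s=(e-Mg)_+$, and let $s'$ be its value after one step. Since $e-M(g+s)\le(I-M)s$, Lemma 4.1 gives

$$
\|s'\|^2\le s^T(I-M)^2s\le s^T(I-M)s\le\Big(1-\frac1{48R^2}\Big)\|s\|^2.
$$

After $j$ steps we thus have $\|s\|\le\big(1-1/(96R^2)\big)^j\sqrt n$. Summing this series, $\|g\|\le\beta$. At the end $\|s\|\le1/2$, so $Mg\ge e/2$, that is, $Pg\ge e-D^{-2}g$. It follows that

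$$
u\ge\frac{d-D^{-1}g}{\beta}\ge\frac d\beta-e,\qquad u\le\frac{\|g\|}\beta\,d\le w.
$$

For a target $z$ we obtain $u+e\ge z/(\beta Y)$. By (1) and $q\le31\ell$, we have $\beta Y\le2^{44}k^{11/2}n\ell^3\le\Lambda$. □

The loss $\Lambda$ depends on the bounds $w$ only through the logarithm $\ell$. This is what keeps the losses from accumulating in the next section.

## 5 The primal algorithm

We return to (P) under hypothesis (S). Let $\tau\in(0,1)$ be the allowed probability of failure. We shall apply Theorem 4.3 in dimension $n+2$ with sparsity $k+2$. Define

$$
L=\lceil\ln(2\Gamma/\varepsilon)\rceil,\qquad\ell=\lceil C_0\ln(2n\rho L/\tau)\rceil,\qquad\Lambda=2^{44}(n+2)^7\ell^3,
$$

$$
\mu=32\Lambda,\qquad\bar\rho=\max\{\rho,2\Lambda\},\qquad w=\mu\,(\bar\rho e,1,1)\in\mathbb R^{n+2}.
$$

We have $(n+2)\|w\|_\infty\le2^{94}\rho(n+2)^{15}\ell^6$. So a sufficiently large absolute constant $C_0$ ensures both $\ell\ge\ln((n+2)\|w\|_\infty)$ and $6L\exp(-\ell)\le\tau$.

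**The level step.** The algorithm keeps an interior point $x$ and a number $v$ such that

$$
z\le\bar\rho x,\qquad v\le c^Tz, \tag{7}
$$

where $z$ is the point in (S). Let $\Delta=c^Tx-v>0$. For a level $\zeta\in[v,c^Tx]$, consider the subspace

$$
W_\zeta=\{(y,t,r)\in\mathbb R^{n+2};\ AXy=tb,\ \ c^TXy+\Delta r=\zeta t\}.
$$

Let $(y,t,r)$ be the result of Algorithm 4.2 on $W_\zeta$, and define

$$
x[\zeta]=\frac{X(y+e)}{t+1}.
$$

The projections for $W_\zeta$ reduce to those of Section 2. Write a scaling as $d=(d_y,d_t,d_r)$. The subspace $D^{-1}W_\zeta$ is obtained from $\mathcal N(AXD_y)\times\{0\}\times\mathbb R$ in two moves. We first add the vector $D^{-1}(e,1,0)$, and then intersect with the hyperplane orthogonal to $D(Xc,-\zeta,\Delta)$. Each move changes the projection matrix by a term of rank one, computed with one projection. After that, each product $Pv$ takes one projection $P_{AXD_y}$ and $O(n)$ operations.

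**Lemma 5.1** *Assume (7) and the conclusions of Theorem 4.3. Then $x[\zeta]$ is an interior point. If $c^Tz\le\zeta$, then also*

$$
c^Tx[\zeta]\le\zeta+\Delta/16\qquad\text{and}\qquad z\le2\Lambda\,x[\zeta].
$$

*Proof.* We have $y+e>0$, $t+1>0$ and $AX(y+e)=(t+1)b$, so $x[\zeta]$ is interior. Since $r>-1$,

$$
c^Tx[\zeta]-\zeta=\frac{c^Tx-\zeta-\Delta r}{t+1}\le\frac{2\Delta}{t+1}.
$$

Assume that $c^Tz\le\zeta$. The vector $\mu\,\big(z/x,\ 1,\ (\zeta-c^Tz)/\Delta\big)$ belongs to $W_\zeta$ and is $(k+2)$-sparse. By (7) it lies between $0$ and $w$, so it is a target. Hence $t+1\ge\mu/\Lambda=32$, which gives the first inequality. We also have $X(y+e)\ge\mu z/\Lambda$ and $t+1\le2\mu$, which give the second. □

**Algorithm 5.2** *Primal algorithm. Given $x^0$, $k$, $\rho$, $\Gamma$, $\varepsilon$, $\tau$.*

$x:=x^0$, $\ v:=c^Tx^0-\Gamma$.

REPEAT at most $3L$ times

1. Set $\Delta:=c^Tx-v$. If $\Delta\le\varepsilon/2$, leave the loop.
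2. Set $\zeta:=v+\Delta/2$ and compute $x[\zeta]$.
3. If $c^Tx[\zeta]>\zeta+\Delta/16$, set $v:=\zeta$. Otherwise set $x:=x[\zeta+\Delta/8]$.

Return $x$.

If a call to Algorithm 4.2 violates $u>-e$, we stop and return the current point. So the output is always an interior point.

**Theorem 5.3** *Assume (S). With probability at least $1-\tau$, Algorithm 5.2 returns an interior point $x$ with $c^Tx\le v^*+\varepsilon$. It uses*

$$
O\big(k^5\ell^6\ln(\Gamma/\varepsilon)\big)
$$

*projections, where $\ell=O(\ln(2n\rho L/\tau))$. They involve $O(k^2\ell^2\ln(\Gamma/\varepsilon))$ different matrices $AD^2A^T$. The algorithm has no other access to $A$, and it performs $O(k^5\ell^6n^2\ln(\Gamma/\varepsilon))$ other operations.*

*Proof.* There are at most $6L$ calls to Algorithm 4.2, which gives the counts. With probability at least $1-\tau$ all of them satisfy the conclusions of Theorem 4.3. Assume this. Condition (7) holds at the start. We show that an iteration with $\Delta>\varepsilon/2$ preserves (7) and reduces $\Delta$ to at most $11\Delta/16$.

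Suppose first that $c^Tx[\zeta]>\zeta+\Delta/16$. By Lemma 5.1, $c^Tz>\zeta$. So (7) holds with the new $v$, and $\Delta$ is halved.

In the other case the feasibility of $x[\zeta]$ gives $v^*\le\zeta+\Delta/16$. Since $\varepsilon/32<\Delta/16$, hypothesis (S) gives $c^Tz\le\zeta+\Delta/8$. We apply Lemma 5.1 at the level $\zeta+\Delta/8$. The new point satisfies $z\le2\Lambda x\le\bar\rho x$, and its cost is at most $\zeta+3\Delta/16=v+11\Delta/16$.

Since $(11/16)^3<\exp(-1)$, we have $\Delta\le\varepsilon/2$ after at most $3L$ iterations. Then $c^Tx\le c^Tz+\varepsilon/2\le v^*+\varepsilon$. □

If $\delta(x^0)\le1/2$, Lemma 2.1 allows $\rho=2n$ and $\Gamma=3n\|P_{AX^0}X^0c\|$. Then (S) only asks for a $k$-sparse feasible point that is optimal or nearly so. With $\tau=1/(2n)$ this is the result stated in the abstract.

**Minimization of the $\ell_1$ norm.** For this problem no starting point is needed.

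**Corollary 5.4** *Let $A$ have full row rank, let $b\neq0$ and $\eta\in(0,1/2]$. Assume that the problem $\min\{\|x\|_1;\ Ax=b\}$ has a $k$-sparse optimal solution. Given $k$, a solution of $Ax=b$ whose $\ell_1$ norm is at most $1+\eta$ times the minimum can be found, with probability at least $1-1/(2n)$, by solving*

$$
O\Big(k^5\,\ln^6\!\big(2n\ln(2/\eta)\big)\,\ln(n/\eta)\Big)
$$

*systems with matrices $AD^2A^T$, and $O(n^2)$ times as many other operations.*

*Proof.* Write the problem in the form (P), with matrix $[A,-A]$ and cost $e$. Let $\hat x=A^T(AA^T)^{-1}b$, so that $\|\hat x\|\le v^*\le\|\hat x\|_1$. The point

$$
x^0=\big(\hat x_++\|\hat x\|_1e,\ \ (-\hat x)_++\|\hat x\|_1e\big)
$$

is interior and dominates every optimal solution. Apply Theorem 5.3 with $\rho=1$, $\Gamma=(2n+1)\|\hat x\|_1$ and $\varepsilon=\eta\|\hat x\|$. Then $\Gamma/\varepsilon\le3n^{3/2}/\eta$, and each projection is a system with a matrix $A(D_1^2+D_2^2)A^T$. □

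**Unknown sparsity.** The output is feasible and the operation counts are valid whether or not (S) holds. We may therefore run the algorithm with $k=1,2,4,\dots,n$ and keep the best point. Once $k$ reaches a value for which (S) holds, that point is $\varepsilon$-optimal with probability at least $1-\tau$, and the total cost so far has the order given in Theorem 5.3. We have no test that recognizes this moment.

**Primal and primal-dual methods.** A similar bound for a method that also produces a dual solution would have consequences for problems with no sparsity at all. Take a nonempty bounded polyhedron $\{y;\ A^Ty\le c\}$ and set $b=0$. Then $x=0$ is optimal for (P), and the dual optimal solutions are exactly the points of the polyhedron. So the dual of a problem with a sparse solution can be an arbitrary bounded feasibility problem. Our algorithm avoids it by never asking for dual feasibility.

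Two questions remain open. The first is the right power of $k$. In our bound, $k^2$ comes from the number of scalings, $k^2$ from the random projection and $k$ from the Chebyshev polynomial, while the final short steps discussed in the introduction suggest $\sqrt k$. The second is whether the obtuse pairs can be found without examining all $n^2$ of them, so that the remaining work becomes nearly linear in $n$.
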